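\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\title{How Well Must the Nuisance Effect Be Known?\\ A Classification of Analytic Links for Semiparametric Spatial Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

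\begin{document}
\maketitle

\begin{abstract}
We study spatial point processes with intensity $\Psi\{\theta y_u+\eta(z_u)\}$ in a window of area $n$. The target parameter $\theta>0$ is scalar, the covariates have a density bounded above and below on a rectangle, and pairwise dependence is integrable. Suppose that $\eta$ is known up to a bounded uniform error $\epsilon_n$. For positive analytic links with positive derivative and at most exponential growth, we determine when $\theta$ is locally estimable at the rate $n^{-1/2}$, with the exception of at most one value of $\theta$. If $\Psi'$ solves a convolution equation that fits inside the range of $\theta y$, as for the log-linear model, no condition on $\epsilon_n$ is needed. For links of probit type, $\epsilon_n=O(n^{-1/4})$ is necessary and sufficient. In the remaining cases, it is necessary and sufficient that $\epsilon_n$ decays at some polynomial rate, however slow. We then let $\eta$ be any measurable function with values in a known bounded interval. For the logistic link the minimax rate is $n^{-\omega/2}\log n$, where $\omega\in(0,1)$ is an explicit harmonic measure. It is $n^{-1/2+o(1)}$ for the complementary log-log link and $\log\log n/\log n$ for the probit link. The lower bounds use Poisson processes, and the upper bounds allow unknown clustering.
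\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
Many analyses of spatial point patterns ask for the effect of one covariate after adjusting for several others. \citet{lin2024} proposed to describe the target effect by a parameter $\theta$, to leave the nuisance effect $\eta$ nonparametric, and to combine the two through a link $\Psi$ chosen by the investigator. Their aim was to free inference on $\theta$ from assumptions on $\eta$. They derived an efficiency bound for Poisson patterns and adapted double machine learning \citep{chernozhukov2018} to this setting. Their asymptotic normality results ask that $\eta$ be learned uniformly at a rate faster than $n^{-1/4}$, where $n$ is the area of the window. They also found that the log-linear link has special properties, which they used to treat non-Poisson patterns.

The fourth-root requirement is demanding when there are several nuisance covariates. It is also unclear whether it is needed, because spatial covariates are mapped over the whole window and so their joint distribution is known exactly. This raises three questions. For which links can $\eta$ be ignored altogether? How accurately must it be known for the other links? What can be learned about $\theta$ when only bounds on $\eta$ are available?

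Parts of these questions have been studied for independent data. When the distribution of the exposure is known, the identity and log links admit estimating functions that are unbiased for every $\eta$ \citep{robins2001}. In panel data, \citet{bonhomme2012} constructed such functions systematically, and \citet{chamberlain2010} showed that a single link is exceptional in the two-period binary model. Orthogonality of higher order reduces the accuracy required of a nuisance estimate, provided that the projected score does not vanish \citep{waterman1996,mackey2018,bonhomme2024}. \citet{balakrishnan2023} introduced minimax risks over a ball around a black-box nuisance estimate, and we use their formulation. In the partially linear model, \citet{mackey2018} and \citet{jin2025} found that Gaussian treatment noise obstructs improvements on double machine learning. Finally, a finite efficiency bound need not be attainable over a large nuisance class \citep{ritov1990,robins1997}. We know of no earlier classification of links by the nuisance accuracy that they require.

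\subsection{Our Contributions}
We answer the three questions for the intensity $\Psi\{\theta y_u+\eta(z_u)\}$ with a scalar, continuously distributed target covariate. Throughout, the covariate density is bounded above and below, pairwise dependence is integrable, and the link is positive and analytic, with positive derivative and at most exponential growth (Assumption~\ref{ass:main}).

Our first contribution is a classification (Theorem~\ref{thm:class}). Apart from at most one value of $\theta$, there are only three answers to the question of how well $\eta$ must be known for local root-$n$ estimation: up to a bounded error, at some polynomial rate, or at the rate $n^{-1/4}$. The first answer applies exactly when the range of $\theta y$ is longer than the mean period of $\Psi'$. The last applies exactly to the probit link and its affine transformations. The fourth-root rate is therefore necessary for root-$n$ consistency for one family of links only.

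Our second contribution is the minimax rate for the logistic link when $\eta$ is any measurable function with values in a known compact interval (Theorem~\ref{thm:logit}). The rate is $n^{-\omega/2}\log n$, with upper and lower bounds that match up to constants. Here $\omega$ is the probability that a planar Brownian motion hits an interval determined by the range of $\theta y$ before an interval determined by the range of $\eta$. Thus a polynomial rate is available without any smoothness, and its exponent does not depend on the number of nuisance covariates. Third, we show that the complementary log-log and probit links behave very differently from the logistic link and from each other (Theorem~\ref{thm:other}). Table~\ref{tab:summary} collects the results.

\begin{table}[t]
\centering
{\small
\begin{tabular}{llll}
\toprule
Link & $\Psi(t)$ & Error in $\eta$ allowed for root-$n$ & Rate given only bounds on $\eta$\\
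\midrule
Log & $e^t$ & $O(1)$ & $n^{-1/2}$ (locally)\\
Compl.\ log-log & $1-\exp(-e^t)$ & $O(n^{-\gamma})$ for some $\gamma>0$ & $n^{-1/2+o(1)}$\\
Logistic & $1/(1+e^{-t})$ & $O(n^{-\gamma})$ for some $\gamma>0$ & $n^{-\omega/2}\log n$\\
Probit & $\Phi(t)$ & $O(n^{-1/4})$ & $\log\log n/\log n$\\
\bottomrule
\end{tabular}}
\caption{\small Results for four links under Assumption~\ref{ass:main}. The conditions in the third column are necessary and sufficient.}
\label{tab:summary}
\end{table}

The proofs turn an unrestricted nuisance function into a mixing distribution, and several of their ingredients come from the literature on mixtures. We use the bridge distribution of \citet{wang2003} and the positive stable frailty of \citet{hougaard1986}. The complementary log-log case is related to the Weibull mixture model, where information can vanish \citep{hahn1994} and \citet{ishwaran1996} studied rates under moment conditions. The probit case is close to Gaussian deconvolution with unknown variance \citep{matias2002}, and we adapt moment matching arguments such as those of \citet{wu2020}. Harmonic measure is known to govern the conditioning of analytic continuation \citep{demanet2019,trefethen2020}. The classification draws on the theory of mean-periodic functions \citep{schwartz1947,kahane1959}.

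Section~\ref{sec:model} states the model. Section~\ref{sec:lower} gives a general lower bound and Section~\ref{sec:est} a general estimator. Sections~\ref{sec:class} and~\ref{sec:rates} contain the main results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Supplementary Material.

\section{Semiparametric Spatial Point Processes}\label{sec:model}
We observe a point process $X$ in a window $A_n\subset\R^2$ of area $n$. The target covariate $y_u\in\cY=[y_0,y_1]$ and the nuisance covariates $z_u\in\cZ=[0,1]^q$, $q\geq1$, are known, nonrandom functions of $u$. We write $|\cY|=y_1-y_0>0$. The intensity of $X$ is
\begin{equation}\label{eq:model}
\lambda(u;\theta,\eta)=\Psi\{\theta y_u+\eta(z_u)\},\qquad \theta\in\Theta,\quad\eta\in\cH_n,
\end{equation}
where $\Theta\subset(0,\infty)$ is a compact interval. Negative effects are covered by changing the sign of $y$. The pair correlation function $g$ of $X$ is unknown.

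\begin{assumption}[Regularity conditions]\label{ass:main}
There is a constant $C_0$ such that the following hold.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} (Overlap) The push-forward of Lebesgue measure on $A_n$ under $u\mapsto(y_u,z_u)$ has a density $nf_n(y,z)$ with $C_0^{-1}\leq f_n\leq C_0$ on $\cY\times\cZ$.
\item\label{A2} (Pairwise dependence) $\sup_u\int|g(u,v)-1|\dd v\leq C_0$.
\item\label{A3} (Link) $\Psi$ is real analytic on $\R$, $\Psi'>0$, and $0<\Psi(t)\leq C_0e^{C_0|t|}$.
\end{enumerate}
\end{assumption}
\noindent The density in \ref{A1} is the one in Definition~1 of \citet{lin2024}, and \ref{A2} is a nonstationary form of their condition (A4). We make no mixing assumption.

Knowledge of the nuisance effect is expressed by a nonrandom measurable pilot $\tilde\eta_n$ and a radius $\epsilon_n\geq0$:
\begin{equation}\label{eq:ball}
\cH_n=\Big\{\eta\text{ measurable}:\ \sup_z|\eta(z)-\tilde\eta_n(z)|\leq\epsilon_n\Big\},\qquad \sup_{n,z}\{|\tilde\eta_n(z)|+\epsilon_n\}<\infty.
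\end{equation}
A constant pilot and a constant radius give the class $\cH_J$ of all measurable functions with values in an interval $J=[a_0,a_1]$, $a_0<a_1$.

\begin{definition}[Rates]\label{def:rate}
A rate $r_n(\theta)$ is \emph{attainable} on $\Theta$ if for every $\alpha>0$ there are a constant $L$ and estimators $\hat\theta_n$ with
\[
\limsup_n\ \sup\ \pr\{|\hat\theta_n-\theta|>Lr_n(\theta)\}\leq\alpha.
\]
The supremum is over all processes that satisfy \eqref{eq:model} and \ref{A2}. A sequence $r_n$ is a \emph{lower bound} at $\theta^*$ if there is $\gamma>0$ such that, for all large $n$, every estimator has $\pr(|\hat\theta_n-\theta|\geq\gamma r_n)\geq1/3$ for some Poisson process with $\eta\in\cH_n$ and $|\theta-\theta^*|\leq r_n$. The target is \emph{root-$n$ estimable at $\theta^*$} if $n^{-1/2}$ is attainable on some $\Theta$ that has $\theta^*$ in its interior.
\end{definition}

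\begin{definition}[Mean Period]\label{def:period}
An \emph{annihilator} is a nonzero, integrable function $\psi$ with compact support such that $\int\psi(t)\Psi'(t+a)\dd t=0$ for all $a\in\R$. The \emph{mean period} $\ell\in[0,\infty]$ is the infimum of the lengths of intervals that support an annihilator, with $\ell=\infty$ if there is none.
\end{definition}

\begin{example}[Exponential Polynomials]\label{ex:exp}
Suppose $P(\mathrm{d}/\mathrm{d}t)\Psi'=0$ for a nonzero polynomial $P$, as for $e^t$, $1+e^t$ or $e^t+e^{2t}$. Then $P(-\mathrm{d}/\mathrm{d}t)\phi$ is an annihilator for every smooth bump function $\phi$, so $\ell=0$.
\end{example}

\begin{example}[Saturating Links]
Suppose $\Psi'$ or $\Psi''$ is integrable with nonzero integral. The Fourier transform of an annihilator would be entire and would vanish near the origin, so $\ell=\infty$. This covers every bounded link and the softplus link $\log(1+e^t)$.
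\end{example}

\begin{example}[An Intermediate Case]
If $\Psi'(t)=\exp(t+\sin t)$, then $\ell=2\pi$. Indeed, $\Psi'(t+2\pi)=e^{2\pi}\Psi'(t)$, and no Fourier coefficient of $\exp(\sin t)$ is zero.
\end{example}

\section{Minimax Lower Bound for Poisson Spatial Point Processes}\label{sec:lower}
A nuisance function that oscillates quickly in $z$ cannot be distinguished from a random effect. Call a measurable family $G=(G_z)$ of probability distributions \emph{admissible} if each $G_z$ is supported within distance $\epsilon_n$ of $\tilde\eta_n(z)$, and put
\[
F_{\theta,G}(y,z)=\int\Psi(\theta y+a)\,G_z(\mathrm{d}a).
\]
We write $\|\cdot\|$ for the norm of $L^2(\cY\times\cZ)$. The next result randomizes the nuisance function in the manner of \citet{robins1997}.

\begin{proposition}[Reduction to Mixtures]\label{prop:lower}
Suppose Assumption~\ref{ass:main} holds. There is $\gamma_0>0$, depending only on $C_0$, $\Psi$, $\Theta$, $\cY$ and the bound in \eqref{eq:ball}, with the following property. If $\theta,\theta'\in\Theta$ and admissible $G,G'$ satisfy $\|F_{\theta,G}-F_{\theta',G'}\|\leq\gamma_0n^{-1/2}$, then every estimator errs by at least $|\theta-\theta'|/2$ with probability at least $1/3$, for some Poisson process with target parameter $\theta$ or $\theta'$ and $\eta\in\cH_n$.
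\end{proposition}

\section{A Scan Estimator for Spatial Point Processes}\label{sec:est}
All our estimators are built from the weighted sums
\[
T_n(\psi)=\frac1n\sum_{u\in X\cap A_n}\frac{\psi(y_u,z_u)}{f_n(y_u,z_u)}.
\]
Campbell's formulas, \ref{A1}, \ref{A2} and the inequality $2|ab|\leq a^2+b^2$ give
\begin{equation}\label{eq:moments}
E\{T_n(\psi)\}=\int_\cZ\int_\cY\psi(y,z)\Psi\{\theta y+\eta(z)\}\dd y\dd z,\qquad\var\{T_n(\psi)\}\leq C\|\psi\|^2/n.
\end{equation}
For each candidate value $\vartheta$ we will construct a statistic $M_n(\vartheta)$, affine in one such sum, that tends to be large when $\vartheta$ exceeds $\theta$. Given a spacing $s_n(\cdot)>0$ and a threshold $\tau$, the estimator has three steps.

\medskip\noindent\textit{Step 1 (Grid).}\quad Put $\vartheta_0=\max\Theta$ and $\vartheta_{j+1}=\vartheta_j-s_n(\vartheta_j)$, and stop on leaving $\Theta$.

\medskip\noindent\textit{Step 2 (Tests).}\quad Accept a grid point $\vartheta_j\in\Theta$ if $M_n(\vartheta_j)\leq\tau$.

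\medskip\noindent\textit{Step 3 (Selection).}\quad Let $\hat\theta_n$ be the largest accepted point, or $\min\Theta$ if there is none.

\begin{proposition}[Rate of the Scan Estimator]\label{prop:scan}
Let $\Lambda_n\geq1$ and $d_n\geq0$. Suppose that for large $n$, uniformly over $\vartheta\in\Theta$ and over the model:
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} $s_n(\vartheta)\leq Cs_n(\theta)$ if $|\vartheta-\theta|\leq1/\log n$, and $\Lambda_n^2(\log n)\sup_\Theta s_n\to0$;
\item\label{B2} $\var\{M_n(\vartheta)\}\leq C$;
\item\label{B3} $E\{M_n(\vartheta)\}\leq C$ if $0\leq\vartheta-\theta\leq s_n(\vartheta)$;
\item\label{B4} $E\{M_n(\vartheta)\}\geq(\vartheta-\theta)/\{\Lambda_ns_n(\vartheta)\}-C$ if $\vartheta-\theta>d_n$.
\end{enumerate}
Then the rate $d_n+\Lambda_n^2s_n(\theta)$ is attainable on $\Theta$.
\end{proposition}
\noindent Nothing is required of $M_n(\vartheta)$ for $\vartheta<\theta$. This matters in Section~\ref{sec:rates}, where the mean of $M_n(\vartheta)$ is controlled through a mixture representation that exists only for $\vartheta\geq\theta$.

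\section{Classification of Links}\label{sec:class}
We say that $\Psi$ is of \emph{probit type} if $\Psi(t)=b_1+b_2\Phi(b_3t+b_4)$ with $b_2,b_3>0$, where $\Phi$ is the standard normal distribution function. Such links have $\ell=\infty$.

\begin{theorem}[Nuisance Accuracy Needed for Root-$n$ Estimation]\label{thm:class}
Suppose Assumption~\ref{ass:main} holds, $\cH_n$ is given by \eqref{eq:ball}, and $\theta^*>0$.
\begin{enumerate}[label=(\roman*)]
\item If $\theta^*|\cY|>\ell$, the target is root-$n$ estimable at $\theta^*$.
\item If $\Psi$ is of probit type, the target is root-$n$ estimable at $\theta^*$ if and only if $\epsilon_n=O(n^{-1/4})$.
\item If $\theta^*|\cY|<\ell$ and $\Psi$ is not of probit type, the target is root-$n$ estimable at $\theta^*$ if and only if $\epsilon_n=O(n^{-\gamma})$ for some $\gamma>0$.
\end{enumerate}
The conditions in (ii) and (iii) remain necessary if $X$ is known to be Poisson.
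\end{theorem}

Two facts about positive functions lie behind the theorem. First, if there is an annihilator, then there is one of almost the same length whose estimating function is sensitive to $\theta$, with the same sign, over any given bounded range of nuisance values (Lemma~\ref{lem:ann}). Second, orthogonality of order $K$ can fail only if $t\Psi'(t)$ is a linear combination of $\Psi',\ldots,\Psi^{(K)}$. One might expect a family of links with threshold $n^{-1/(2K)}$ for every $K$. Under \ref{A3}, only $K=2$ occurs (Lemma~\ref{lem:probit}).

\begin{remark}[Pilots obtained by random thinning]
If $X$ is Poisson, the folds produced by the random thinning of \citet{lin2024} are independent, and each follows \eqref{eq:model} with a constant multiple of $\Psi$. Our upper bounds are uniform over pilots with a common bound. They therefore apply to a bounded pilot fitted by any learner on the other folds, provided that its uniform error is at most $\epsilon_n$ with probability tending to one.
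\end{remark}

\begin{remark}[Relation to the efficiency bound]
The Poisson efficiency bound of \citet{lin2024} is of order $1/n$ for every link in Theorem~\ref{thm:class}, because $y\Psi'$ is never proportional to $\Psi'$. It does not distinguish the three cases. Our theorem concerns rates, and we do not claim that our estimators attain that bound.
\end{remark}

\section{Minimax Rates for a Bounded Nuisance Effect}\label{sec:rates}
We now take $\cH_n=\cH_J$ with $J=[a_0,a_1]$ known. Theorem~\ref{thm:class} rules out the rate $n^{-1/2}$ for every bounded link. We find the rates that replace it for the three standard ones.

\subsection{The logistic link}
For $\theta>0$, consider the disjoint intervals
\begin{equation}\label{eq:intervals}
I_0=[v_0,v_1]=[-e^{a_1},-e^{a_0}],\qquad I_1=[x_0,x_1]=[e^{-\theta y_1},e^{-\theta y_0}].
\end{equation}
Let $\Pi(x)=(x-v_0)(x-v_1)(x-x_0)(x-x_1)$ and
\begin{equation}\label{eq:omega}
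\omega(\theta)=\max\left\{\int_{v_1}^0\frac{\mathrm{d}x}{\sqrt{\Pi(x)}},\ \int_{-\infty}^{v_0}\frac{\mathrm{d}x}{\sqrt{\Pi(x)}}\right\}\bigg/\int_{v_1}^{x_0}\frac{\mathrm{d}x}{\sqrt{\Pi(x)}}.
\end{equation}
Equivalently, $\omega=\max\{h(0),h(\infty)\}$, where $h(x)$ is the probability that Brownian motion on the Riemann sphere, started at $x$, hits $I_1$ before $I_0$.

\begin{theorem}[Minimax Rate for the Logistic Link]\label{thm:logit}
Suppose \ref{A1} and \ref{A2} hold, $\Psi(t)=1/(1+e^{-t})$ and $\cH_n=\cH_J$. Then
\[
r_n(\theta)=n^{-\omega(\theta)/2}\log n
\]
is attainable on every compact interval $\Theta\subset(0,\infty)$, and $r_n(\theta^*)$ is a lower bound at every $\theta^*>0$.
\end{theorem}
\noindent For example, if $J=-\theta\cY$, then $I_0=-I_1$, so $\omega=1/2$ by symmetry and the rate is $n^{-1/4}\log n$. Formula \eqref{eq:omega} shows that $\omega\to1$ as $J$ shrinks to a point and $\omega\to0$ as $J$ grows to $\R$. Hence every exponent in $(0,1/2)$ occurs.

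\subsection{The complementary log-log and probit links}
\begin{theorem}[Minimax Rates for Two Other Links]\label{thm:other}
Suppose \ref{A1} and \ref{A2} hold and $\cH_n=\cH_J$. Let $\Theta\subset(0,\infty)$ be a compact interval, let $\theta^*>0$, and put $k_n=\log n/(2\log\log n)$.
\begin{enumerate}[label=(\roman*)]
\item Let $\Psi(t)=1-\exp(-e^t)$ and $\rho(\theta)=\coth(\theta|\cY|/4)$. For every $\varepsilon\in(0,1)$, the rate $n^{-1/2}\rho(\theta)^{(1+\varepsilon)k_n}$ is attainable on $\Theta$, and $n^{-1/2}\rho(\theta^*)^{(1-\varepsilon)k_n}$ is a lower bound at $\theta^*$.
\item Let $\Psi=\Phi$. The rate $\log\log n/\log n$ is attainable on $\Theta$ and is a lower bound at $\theta^*$.
\end{enumerate}
\end{theorem}

The point process enters the proofs only through Proposition~\ref{prop:lower} and \eqref{eq:moments}. The results therefore carry over to binary regression with a known design.

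\begin{corollary}[Partially Linear Binary Regression]\label{cor:binary}
Let $(D_i,y_i,z_i)$, $i\leq n$, be i.i.d., where $(y_i,z_i)$ has a known density bounded above and below on $\cY\times\cZ$ and $\pr(D_i=1\mid y_i,z_i)=\Psi\{\theta y_i+\eta(z_i)\}$, with $D_i\in\{0,1\}$. Suppose \ref{A3} holds and $\Psi<1$. Then the upper and lower bounds of Theorems~\ref{thm:class}--\ref{thm:other} hold for this experiment.
\end{corollary}

\section{Discussion}\label{sec:disc}
Under Assumption~\ref{ass:main}, the link decides how much must be known about the nuisance effect. The log-linear model needs only a bound because the exponential function solves a convolution equation. The logistic and probit links are often treated as interchangeable. Yet the first allows root-$n$ estimation from a pilot with any polynomial accuracy and a polynomial rate from bounds alone, whereas the second needs a fourth-root pilot and gives only a logarithmic rate from bounds.

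Several questions remain. Theorem~\ref{thm:class} is local in $\theta$ and omits the value $\theta^*=\ell/|\cY|$, which exists only when $0<\ell<\infty$. We have not treated vector targets, non-analytic links, or the non-additive links also allowed by \citet{lin2024}. The estimators of Section~\ref{sec:rates} need the interval $J$ and depend on the exact form of the link. They establish what is possible in the model, and we have not studied their finite-sample behavior or their sensitivity to misspecification.

\begin{thebibliography}{99}\small
\bibitem[Balakrishnan et al.(2023)]{balakrishnan2023} S. Balakrishnan, E. H. Kennedy and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.
\bibitem[Bonhomme(2012)]{bonhomme2012} S. Bonhomme. Functional differencing. \emph{Econometrica}, 80:1337--1385, 2012.
\bibitem[Bonhomme et al.(2024)]{bonhomme2024} S. Bonhomme, K. Jochmans and M. Weidner. A Neyman-orthogonalization approach to the incidental parameter problem. Preprint, 2024.
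\bibitem[Chamberlain(2010)]{chamberlain2010} G. Chamberlain. Binary response models for panel data: identification and information. \emph{Econometrica}, 78:159--168, 2010.
\bibitem[Chernozhukov et al.(2018)]{chernozhukov2018} V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.}, 21:C1--C68, 2018.
\bibitem[Demanet and Townsend(2019)]{demanet2019} L. Demanet and A. Townsend. Stable extrapolation of analytic functions. \emph{Found. Comput. Math.}, 19:297--331, 2019.
\bibitem[Hahn(1994)]{hahn1994} J. Hahn. The efficiency bound of the mixed proportional hazard model. \emph{Rev. Econ. Stud.}, 61:607--629, 1994.
\bibitem[Hougaard(1986)]{hougaard1986} P. Hougaard. Survival models for heterogeneous populations derived from stable distributions. \emph{Biometrika}, 73:387--396, 1986.
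\bibitem[Ishwaran(1996)]{ishwaran1996} H. Ishwaran. Uniform rates of estimation in the semiparametric Weibull mixture model. \emph{Ann. Statist.}, 24:1572--1585, 1996.
\bibitem[Jin et al.(2025)]{jin2025} J. Jin, L. Mackey and V. Syrgkanis. It's hard to be normal: the impact of noise on structure-agnostic estimation. Preprint, 2025.
\bibitem[Kahane(1959)]{kahane1959} J.-P. Kahane. \emph{Lectures on Mean Periodic Functions}. Tata Institute, 1959.
\bibitem[Levin(1964)]{levin1964} B. Ja. Levin. \emph{Distribution of Zeros of Entire Functions}. AMS, 1964.
\bibitem[Lin et al.(2024)]{lin2024} X. Lin, B. Park, C. Zahasky and H. Kang. Semiparametric spatial point processes. arXiv:2410.04359, 2024.
\bibitem[Mackey et al.(2018)]{mackey2018} L. Mackey, V. Syrgkanis and I. Zadik. Orthogonal machine learning: power and limitations. In \emph{Proc. ICML}, 2018.
\bibitem[Marcinkiewicz(1939)]{marcinkiewicz1939} J. Marcinkiewicz. Sur une propri\'et\'e de la loi de Gauss. \emph{Math. Z.}, 44:612--618, 1939.
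\bibitem[Matias(2002)]{matias2002} C. Matias. Semiparametric deconvolution with unknown noise variance. \emph{ESAIM Probab. Stat.}, 6:271--292, 2002.
\bibitem[Ritov and Bickel(1990)]{ritov1990} Y. Ritov and P. J. Bickel. Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.}, 18:925--938, 1990.
\bibitem[Robins and Ritov(1997)]{robins1997} J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.}, 16:285--319, 1997.
\bibitem[Robins and Rotnitzky(2001)]{robins2001} J. M. Robins and A. Rotnitzky. Comment on ``Inference for semiparametric models: some questions and an answer''. \emph{Statist. Sinica}, 11:920--936, 2001.
\bibitem[Schwartz(1947)]{schwartz1947} L. Schwartz. Th\'eorie g\'en\'erale des fonctions moyenne-p\'eriodiques. \emph{Ann. of Math.}, 48:857--929, 1947.
\bibitem[Szeg\H{o}(1975)]{szego1975} G. Szeg\H{o}. \emph{Orthogonal Polynomials}. AMS, 4th edition, 1975.
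\bibitem[Trefethen(2013)]{trefethen2013} L. N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem[Trefethen(2020)]{trefethen2020} L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. \emph{BIT}, 60:901--915, 2020.
\bibitem[Wang and Louis(2003)]{wang2003} Z. Wang and T. A. Louis. Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function. \emph{Biometrika}, 90:765--775, 2003.
\bibitem[Waterman and Lindsay(1996)]{waterman1996} R. P. Waterman and B. G. Lindsay. Projected score methods for approximating conditional scores. \emph{Biometrika}, 83:1--13, 1996.
\bibitem[Widder(1941)]{widder1941} D. V. Widder. \emph{The Laplace Transform}. Princeton University Press, 1941.
\bibitem[Wu and Yang(2020)]{wu2020} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48:1981--2007, 2020.
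\end{thebibliography}

\newpage
\begin{center}\Large\textbf{Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\noindent Section~\ref{sec:proofs} proves the main results, Section~\ref{sec:lemmas} proves three auxiliary lemmas, and Section~\ref{sec:prelim} states the classical facts \ref{P1}--\ref{P8} that we use. The constant $C$ may change from line to line. It does not depend on $n$, $k$, $\eta$, or on $\theta,\vartheta\in\Theta$. All inequalities are for large $n$, and $a\asymp b$ means $b/C\leq a\leq Cb$.

\section{Proof of Main Theorems}\label{sec:proofs}

\subsection{Proof of the Reduction to Mixtures (Proposition~\ref{prop:lower})}
Cut $\cZ$ into $m$ slabs of equal volume and attach an independent uniform variable $U_i$ to each. For $z$ in slab $i$, let $\eta(z)$ be the $U_i$-quantile of $G_z$. This is a prior on $\cH_n$. Given $\eta$, let $X$ be Poisson with intensity \eqref{eq:model}. The restrictions of $X$ to the sets $\{u:z_u\in\text{slab }i\}$ are independent, and each has conditional mean count at most $Cn/m$.

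A Poisson process with mean count $\mu\leq1$ is within total variation distance $\mu^2$ of the process that has the same intensity and at most one point. The law of the latter is affine in the intensity. Hence the marginal law of $X$ is within $Cn^2/m$ of the Poisson law with intensity $F_{\theta,G}(y_u,z_u)$. The same holds for $(\theta',G')$.

Both intensities are bounded below, so the Kullback--Leibler divergence between the two Poisson laws is at most $Cn\|F_{\theta,G}-F_{\theta',G'}\|^2\leq C\gamma_0^2$. For small $\gamma_0$ and large $m$, Pinsker's inequality shows that the two marginal laws are within $1/4$ of each other. The two prior-averaged error probabilities then sum to at least $3/4$, so one of them exceeds $1/3$. \qed

\subsection{Proof of the Rate of the Scan Estimator (Proposition~\ref{prop:scan})}
Let $\vartheta_+$ be the smallest grid point that is at least $\theta$. Then $\vartheta_+-\theta\leq s_n(\vartheta_+)$. By \ref{B2}, \ref{B3} and Chebyshev's inequality, we can fix $\tau$ so that $\vartheta_+$ is accepted with probability at least $1-\alpha/2$. On that event $\hat\theta_n\geq\theta$.

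Let $x=d_n+L\Lambda_n^2s_n(\theta)$, and consider a grid point $\vartheta_j>\theta+x$ with spacing $s_j=s_n(\vartheta_j)$. By \ref{B1}, the ratio $(\vartheta_j-\theta)/(\Lambda_ns_j)$ is at least $L/C$ if $\vartheta_j-\theta\leq1/\log n$, and it tends to infinity uniformly otherwise. For large $L$ and $n$, it follows that $\vartheta_{j+1}-\theta\geq(\vartheta_j-\theta)/2$, and \ref{B2} and \ref{B4} give
\[
\pr\{M_n(\vartheta_j)\leq\tau\}\leq\frac{C\Lambda_n^2s_j^2}{(\vartheta_j-\theta)^2}\leq C\Lambda_n^2s_j\int_{\vartheta_{j+1}}^{\vartheta_j}\frac{\mathrm{d}t}{(t-\theta)^2}.
\]
The terms with $\vartheta_j-\theta\leq1/\log n$ sum to at most $C\Lambda_n^2s_n(\theta)/x\leq C/L$. The others sum to at most $C\Lambda_n^2(\log n)\sup s_n\to0$. Choose $L$ with $C/L\leq\alpha/2$. \qed

\subsection{Proof of the Classification (Theorem~\ref{thm:class})}
Let $J$ be a compact interval that contains the values of all functions in all $\cH_n$. Step 1 proves (i), Step 2 proves sufficiency in (ii) and (iii), and Steps 3 and 4 prove necessity.

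\textit{Step 1:} Take $\chi$ from Lemma~\ref{lem:ann}, supported in the interior of $\theta^*\cY$. The integral $\kappa=\int\chi(t)\Psi(t+a)\dd t$ does not depend on $a$. The derivative of $\int\chi(t)\Psi(ct+a)\dd t$ with respect to $c$ is positive at $c=1$ for all $a\in J$. By continuity, it lies between two positive constants for $a\in J$ and $c$ near $1$. Put $\psi(y)=\vartheta\chi(\vartheta y)$ and $M_n(\vartheta)=n^{1/2}\{\kappa-T_n(\psi)\}$. If $\Theta$ is a small enough neighborhood of $\theta^*$, then \eqref{eq:moments} gives, for $\vartheta\geq\theta$,
\[
E\{M_n(\vartheta)\}=n^{1/2}\int_\cZ\int\chi(t)\big[\Psi\{t+\eta(z)\}-\Psi\{\theta t/\vartheta+\eta(z)\}\big]\dd t\dd z\asymp n^{1/2}(\vartheta-\theta).
\]
Proposition~\ref{prop:scan} applies with $s_n=n^{-1/2}$, $\Lambda_n=C$ and $d_n=0$.

\textit{Step 2:} In case (ii) take $K=1$. In case (iii) take $K\geq1$ with $(K+1)\gamma\geq1/2$. In both cases $\epsilon_n^{K+1}=O(n^{-1/2})$. For all $\vartheta>0$ and $a\in\R$, the functions
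\begin{equation}\label{eq:system}
y\Psi'(\vartheta y+a),\quad\Psi'(\vartheta y+a),\quad\ldots,\quad\Psi^{(K)}(\vartheta y+a)
\end{equation}
are linearly independent on $\cY$. For $K=1$ this holds because $\Psi'>0$. In case (iii), a linear relation would extend to $\R$ by analyticity. If it involved the first function, $\Psi$ would be of probit type by Lemma~\ref{lem:probit}. Otherwise $\ell=0$ by Example~\ref{ex:exp}. Both are excluded, whatever the value of $K$.

Let $\psi_{\vartheta,a}$ be the element of the span of \eqref{eq:system} whose inner product in $L^2(\cY)$ is one with the first function and zero with the others. It is continuous in $(\vartheta,a)$ and so bounded over $\Theta\times J$. Put $\psi(y,z)=\psi_{\vartheta,\tilde\eta_n(z)}(y)$ and
\[
M_n(\vartheta)=n^{1/2}\Big[\int_\cZ\int_\cY\psi(y,z)\Psi\{\vartheta y+\tilde\eta_n(z)\}\dd y\dd z-T_n(\psi)\Big].
\]
Expand $\Psi(\theta y+\eta)$ to first order in $\theta-\vartheta$, and $\Psi(\vartheta y+\eta)$ to order $K$ in $\eta-\tilde\eta_n$. This gives
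\[
E\{M_n(\vartheta)\}=n^{1/2}(\vartheta-\theta)\{1+O(\epsilon_n+|\vartheta-\theta|)\}+O(n^{1/2}\epsilon_n^{K+1}).
\]
For small $\Theta$, Proposition~\ref{prop:scan} applies as in Step 1.

\textit{Step 3:} Suppose that the condition on $\epsilon_n$ fails, and fix $\varepsilon>0$. We claim that there are $K$ and continuous functions $b_1,\ldots,b_K$ on $J$ such that $\limsup_nn^{1/2}\epsilon_n^K=\infty$ and
\begin{equation}\label{eq:approx}
\sup_{a\in J}\Big\|y\Psi'(\theta^*y+a)-\sum_{j=1}^Kb_j(a)\Psi^{(j)}(\theta^*y+a)\Big\|_{L^2(\cY)}\leq\varepsilon.
\end{equation}
In case (ii), $\Psi''/\Psi'$ is a nonconstant affine function, so the left side can be made zero with $K=2$.

In case (iii), the condition on $\epsilon_n^K$ holds for every $K$. Suppose $\phi\in L^2(\cY)$ is orthogonal to $\Psi^{(j)}(\theta^*y+a)$ for one $a$ and all $j\geq1$. The analytic function $b\mapsto\int\phi(y)\Psi'(\theta^*y+b)\dd y$ then vanishes identically. Since $\theta^*|\cY|<\ell$, this forces $\phi=0$. Thus the distance from the first function in \eqref{eq:system} to the span of the others, at $\vartheta=\theta^*$, decreases to zero as $K\to\infty$ for every $a$. By linear independence, this distance and the projection coefficients are continuous in $a$. Dini's theorem gives \eqref{eq:approx}.

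\textit{Step 4:} Work along a subsequence on which $n^{1/2}\epsilon_n^K\to\infty$. Put $\epsilon=\min\{\epsilon_n,n^{-1/(4K)}\}$ and $\Delta=\gamma_0n^{-1/2}/(2\varepsilon)$, so that $\epsilon\to0$ and $\Delta\epsilon^{-K}\to0$. Choose polynomials $\pi_1,\ldots,\pi_K$ with
\[
\frac12\int_{-1}^1v^i\pi_j(v)\dd v=j!\,I(i=j),\qquad0\leq i\leq K.
\]
Let $G'_z$ be the law of $\tilde\eta_n(z)+\epsilon V$ when $V$ is uniform on $[-1,1]$. Let $G_z$ be its law when $V$ has density
\[
\frac12\Big[1+\Delta\sum_{j=1}^Kb_j\{\tilde\eta_n(z)\}\epsilon^{-j}\pi_j(v)\Big],\qquad|v|\leq1.
\]
This integrates to one and is positive for large $n$. By Taylor's theorem,
\[
F_{\theta^*+\Delta,G'}-F_{\theta^*,G}=\Delta\Big\{y\Psi'-\sum_{j=1}^Kb_j\Psi^{(j)}\Big\}+O(\Delta\epsilon+\Delta^2)
\]
uniformly, where the derivatives are evaluated at $\theta^*y+\tilde\eta_n(z)$. By \eqref{eq:approx}, the norm of this difference is eventually at most $2\varepsilon\Delta=\gamma_0n^{-1/2}$. Proposition~\ref{prop:lower} shows that every estimator errs by $\gamma_0n^{-1/2}/(4\varepsilon)$ with probability at least $1/3$. As $\varepsilon$ is arbitrary, $n^{-1/2}$ is not attainable on any neighborhood of $\theta^*$. \qed

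\subsection{Proof of the Logistic Rate (Theorem~\ref{thm:logit})}
Step 1 collects the tools, Steps 2 and 3 prove the upper bound, and Steps 4 and 5 prove the lower bound.

\textit{Step 1:} With $x=e^{-t}$ and $v=-e^b$, the link is a Cauchy kernel:
\begin{equation}\label{eq:kernel}
\Psi(t+b)=v/(v-x).
\end{equation}
For $0<c<1$, the bridge identity of \citet{wang2003} states that
\begin{equation}\label{eq:bridge}
\Psi(ct+a)=\int_\R\Psi(t+b)\beta_{c,a}(b)\dd b,\qquad\beta_{c,a}(b)=\frac{\sin\pi c}{2\pi\{\cosh(cb-a)+\cos\pi c\}},
\end{equation}
where $\beta_{c,a}$ is a probability density. Below, $c$ is bounded away from zero, $a\in J$, and $\delta=1-c$. From the formula,
\begin{equation}\label{eq:bridgebounds}
\beta_{c,a}(b)\geq\delta e^{-|b|}/C,\qquad\beta_{c,a}(b)\leq\delta/(cb-a)^2.
\end{equation}

We apply Lemma~\ref{lem:conformal} to the intervals \eqref{eq:intervals} built from a slope $\vartheta$ and an interval $J'$. For the upper bound $J'=J$. For the lower bound $J'=[a_0+1/\log n,a_1-1/\log n]$. Let $k$ be the smallest even integer with $\rho^k\geq n^{1/2}$. As $\omega$ is Lipschitz in the endpoints, in both cases
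\[
\rho^k\asymp n^{1/2},\qquad k\asymp\log n,\qquad k\rho^{-k\omega}\asymp r_n(\vartheta).
\]
Fix $d_0\in(0,1)$ so that $h(-e^b)\leq\omega/4$ whenever $\dist(b,J)\leq d_0$.

Suppose $\delta\leq Cr_n(\vartheta)$. If $\dist(b,J)>d_0$, then $|cb-a|\geq d_0/2$, and so $\beta_{c,a}(b)\leq C\delta e^{-c|b|}$. Lemma~\ref{lem:conformal}(c) and the substitution $t=e^{-|b|}$ give
\begin{equation}\label{eq:tail}
\int_{\dist(b,J)>d_0}\rho^{kh(-e^b)}\beta_{c,a}(b)\dd b\leq C\delta\rho^{k\omega}\int_0^1t^{c-1}\rho^{-kt/C}\dd t\leq C\delta\rho^{k\omega}k^{-c}\leq\frac{C\delta}{r_n(\vartheta)}.
\end{equation}
The last inequality uses $k^\delta\to1$.

\textit{Step 2:} Apply \ref{P4} to the function $U$ of Lemma~\ref{lem:conformal}. There is $\phi$ with $|\phi|\leq\rho^k$ such that
\[
U(v)-U(0)=\int_{I_1}\phi(x)\Big(\frac1{v-x}+\frac1x\Big)\dd x=\int_{I_1}\frac v{v-x}\,\phi(x)\frac{\mathrm{d}x}x.
\]
Put $\psi(y)=\vartheta\phi(e^{-\vartheta y})$. By \eqref{eq:kernel}, $U(0)+\int_\cY\psi(y)\Psi(\vartheta y+b)\dd y=U(-e^b)$ for all $b\in\R$. Define
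\[
M_n(\vartheta)=U(0)+T_n(\psi),\qquad s_n=r_n,\qquad d_n=0.
\]
Conditions \ref{B1} and \ref{B2} hold for constant $\Lambda_n$. If $\vartheta=\theta$, then $E\{M_n(\vartheta)\}=\int U(-e^{\eta(z)})\dd z\leq2$. If $\vartheta>\theta$, put $c=\theta/\vartheta$, so that $\delta\asymp\vartheta-\theta$. By \eqref{eq:moments} and \eqref{eq:bridge}, $E\{M_n(\vartheta)\}$ is an average over $a\in J$ of
\[
m(a)=\int_\R U(-e^b)\beta_{c,a}(b)\dd b.
\]

\textit{Step 3:} We have $U(-e^b)\geq-2$ for all $b$. By Lemma~\ref{lem:conformal}(a) and (c), $U(-e^b)\geq\rho^{k\omega}/C$ on one of the two half-lines where $|b|\geq\log k$. The first bound in \eqref{eq:bridgebounds} therefore gives
\[
m(a)\geq\frac{\delta\rho^{k\omega}}{Ck}-2\geq\frac{\vartheta-\theta}{Cr_n(\vartheta)}-2.
\]
This is \ref{B4} with $\Lambda_n=C$.

For \ref{B3}, let $\delta\leq Cr_n(\vartheta)$ and split the integral according to $d=\dist(b,J)$. If $d\leq k^{-2}$, then $kh(-e^b)\leq C$, so $|U(-e^b)|\leq C$. If $k^{-2}<d\leq d_0$, then $|cb-a|\geq k^{-2}/2$. By \eqref{eq:bridgebounds} this region has mass at most $C\delta k^2$, so it contributes at most $C\delta k^2\rho^{k\omega/4}=o(1)$. The region $d>d_0$ contributes at most $C$ by \eqref{eq:tail}. Proposition~\ref{prop:scan} now gives the upper bound.

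\textit{Step 4:} Let $\vartheta=\theta^*$ and use the shortened interval $J'$. We show that a nuisance value $b\notin J$ can be imitated by a signed density on $J'$. Put
\[
Q(x)=\frac{x}{x-(v_0+v_1)/2+\sqrt{(x-v_0)(x-v_1)}},
\]
with the branch of the root that behaves like $x$ at infinity. Then $Q$ is analytic off $I_0$, real on $\R\setminus I_0$, and $|Q(x)|\asymp\min(1,|x|)$. Let $W=QV$, with $V$ from Lemma~\ref{lem:conformal}. For $v=-e^b$, define
\[
R_b(x)=\frac v{v-x}\Big\{1-\frac{W(x)}{W(v)}\Big\}.
\]
The singularity at $x=v$ is removable. So $R_b$ is analytic off $I_0$, with $R_b(0)=1$ and $R_b(\infty)=0$. By Lemma~\ref{lem:conformal}(b), $|W|\leq C\rho^k$ and $|W(v)|\geq\min(1,|v|)\rho^{k\{1-h(v)\}}/C$. The maximum principle gives
\[
\sup_x|R_b(x)|\leq CB(b),\qquad B(b):=\frac{\rho^{kh(-e^b)}}{\min\{1,\dist(b,J')\}}.
\]
By \ref{P4} and a change of variable, there is a real function $\phi_b$ on $J'$ with
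\[
R_b(x)=\int_{J'}\frac{e^a}{e^a+x}\,\phi_b(a)\dd a,\qquad|\phi_b|\leq CB(b).
\]
Setting $x=0$ shows that $\int\phi_b=1$. For $x\in I_1$ we have $|W(x)|\leq C$ and $|v/(v-x)|\leq C\min(1,|v|)$. Hence, by \eqref{eq:kernel},
\begin{equation}\label{eq:imitate}
\sup_{y\in\cY}\Big|\Psi(\theta^*y+b)-\int_{J'}\Psi(\theta^*y+a)\phi_b(a)\dd a\Big|\leq C\rho^{-k}B(b).
\end{equation}

\textit{Step 5:} Let $\delta=\gamma r_n(\theta^*)$ with $\gamma\in(0,1)$ to be chosen, and let $\theta'=c\theta^*$. Let $G'$ be uniform on $J$ and put $\beta=\int\beta_{c,a}\,G'(\mathrm{d}a)$. By \eqref{eq:bridge}, $F_{\theta',G'}=\int_\R\Psi(\theta^*y+b)\beta(b)\dd b$.

Under $\beta_{c,a}$, the event $|cb-a|>\delta^{1/2}$ has probability at most $C\delta^{1/2}$ by \eqref{eq:bridgebounds}. Hence $\int_{J^c}\beta\leq C\delta^{1/2}$. Also $\int_\R\beta_{c,a}(b)\dd a=c$, and for $b\in J'$ the part of this integral with $a\notin J$ is at most $C\delta\log n$. Hence $\beta\geq1/(2|J|)$ on $J'$. Splitting at distance $d_0$ from $J$ and using \eqref{eq:tail}, we obtain
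\begin{equation}\label{eq:cost}
\int_{J^c}B(b)\beta(b)\dd b\leq C(\log n)\rho^{k\omega/4}\delta^{1/2}+C\gamma=o(1)+C\gamma,
\end{equation}
where $C$ does not depend on $\gamma$. Extend $\phi_b$ by zero outside $J'$, and let $G$ have density
\[
\beta(a)+\int_{J^c}\phi_b(a)\beta(b)\dd b,\qquad a\in J.
\]
It has total mass one. For small $\gamma$ it is nonnegative, by \eqref{eq:cost} and the lower bound on $\beta$. By \eqref{eq:imitate} and \eqref{eq:cost},
\[
\|F_{\theta',G'}-F_{\theta^*,G}\|\leq Cn^{-1/2}\{\gamma+o(1)\}.
\]
For small $\gamma$, Proposition~\ref{prop:lower} applies with $\theta^*-\theta'=\gamma\theta^*r_n(\theta^*)$. \qed

\subsection{Proof of the Complementary Log-Log Rate (Theorem~\ref{thm:other}(i))}
\textit{Step 1:} For a slope $\vartheta$, let $x=e^{\vartheta y}$. It ranges over an interval $I=[\bar x-l,\bar x+l]$ with $\bar x/l=\coth(\vartheta|\cY|/2)=(\rho+\rho^{-1})/2$, where $\rho=\rho(\vartheta)$. The ellipse $\mathcal E_\rho$ of \ref{P5} therefore lies in the right half-plane and has the origin on its boundary. For $\theta=c\vartheta$, $c=1-\delta\leq1$ and $s=e^a$ with $a\in J$, we have $1-\Psi(\theta y+a)=\exp(-sx^c)$ and
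\begin{equation}\label{eq:ellipse}
|\exp(-sx^c)-\exp(-sx)|\leq s|x^c-x|\leq C\delta,\qquad x\in\mathcal E_\rho.
\end{equation}

\textit{Step 2:} We prove the upper bound. Take an even $k\sim(1+\varepsilon/2)k_n$, so that $n^{1/2}C^k/k!\to0$ for every $C$. Let $\chi(x)=\chi_k\{(x-\bar x)/l\}$, with $\chi_k$ from \ref{P6}, and put
\[
\psi(y)=\vartheta e^{\vartheta y}\chi(e^{\vartheta y}),\qquad M_n(\vartheta)=-n^{1/2}T_n(\psi),\qquad s_n(\vartheta)=n^{-1/2}\rho^k.
\]
Condition \ref{B2} holds, and $E\{M_n(\vartheta)\}$ is an average over $s$ of $n^{1/2}\int_I\chi(x)\exp(-sx^c)\dd x$. The function $\chi$ is orthogonal to polynomials of degree below $k$. Taylor's theorem for $e^{-sx}$, together with \eqref{eq:ellipse} and \ref{P5}, bounds the integral by $C^k/k!+C\delta\rho^{-k}$. This gives \ref{B3}.

For \ref{B4}, let $S(t)=\int_I\chi(x)e^{-tx}\dd x$. By \ref{P6} and integration by parts, $e^{t\bar x}S(t)$ is a positive multiple of $t^k\int_{-1}^1(1-\xi^2)^{k+1/2}\cosh(tl\xi)\dd\xi$. It is therefore nonnegative and increasing for $t\geq0$. Also by \ref{P6}, $\int_0^\infty S=\int_I\chi(x)x^{-1}\dd x=\pi\rho^{-k-1}$. Since $S\leq C^k/k!$ on $[0,1]$ and $S(t)\leq Ce^{-t/C}$, it follows that $\int_1^{Ck}S\geq\rho^{-k}/C$.

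For $c<1$ we have $\exp(-sx^c)=E(e^{-xZ})$, where $Z$ is the sum of the points of a Poisson process on $(0,\infty)$ with intensity $sc\,t^{-1-c}/\Gamma(1-c)\asymp\delta t^{-1-c}$. The sum $Z_0$ of the points below one and the number of points above one are independent and have bounded means. Restrict to the event that $Z_0\leq C$ and exactly one point exceeds one. As $S(t+Z_0)\geq e^{-\bar xZ_0}S(t)$,
\[
\int_I\chi(x)\exp(-sx^c)\dd x=E\{S(Z)\}\geq\frac\delta C\int_1^\infty\frac{S(t)}{t^2}\dd t\geq\frac{\delta\rho^{-k}}{Ck^2}.
\]
So \ref{B4} holds with $\Lambda_n=Ck^2$ and $d_n=0$, and \ref{B1} holds because $k=o(\log n)$. Proposition~\ref{prop:scan} gives the rate $k^4n^{-1/2}\rho^k\leq Cn^{-1/2}\rho^{(1+\varepsilon)k_n}$.

\textit{Step 3:} We prove the lower bound. Let $\vartheta=\theta^*$, $\delta=n^{-1/2}\rho^{(1-\varepsilon)k_n}/\theta^*$ and $k\sim(1-\varepsilon/2)k_n$. Fix $\rho_1\in(1,\rho)$ with $\rho_1^{1-\varepsilon/2}>\rho^{1-\varepsilon}$. We describe mixing distributions on the scale $s=e^a$. Let $G'$ be uniform on $[e^{a_0},e^{a_1}]$, and put
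\[
H(x)=\int\{\exp(-sx^c)-\exp(-sx)\}\,G'(\mathrm{d}s).
\]
Let $N_k$ be the spline density of \ref{P7} on the same interval, with Laplace transform $L_k$. By \eqref{eq:ellipse} and \ref{P7}, $H(x)/\{xL_k(x)\}$ is analytic and bounded by $C\delta$ on $\mathcal E_{\rho_1}$. By \ref{P5}, a real polynomial $P(x)=\sum_{j\leq k}p_jx^j$ approximates it on $I$ within $C\delta\rho_1^{-k}$, and $\sum_j|p_j|\leq C^k\delta$.

The function $\sum_jp_jN_k^{(j+1)}$ has integral zero and Laplace transform $xP(x)L_k(x)$. Its absolute value is at most $\delta(Ck)^{k+2}=n^{-\varepsilon/4+o(1)}$. Adding it to the density of $G'$ therefore gives a probability distribution $G$, and
\[
|F_{\theta^*,G}-F_{c\theta^*,G'}|=|H(x)-xP(x)L_k(x)|\leq C\delta\rho_1^{-k}=o(n^{-1/2}).
\]
Proposition~\ref{prop:lower} completes the proof. \qed

\subsection{Proof of the Probit Rate (Theorem~\ref{thm:other}(ii))}
Let $Z$ be standard normal with density $\varphi$. For $c=1-\delta<1$ and $\sigma^2=c^{-2}-1\asymp\delta$,
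\begin{equation}\label{eq:gauss}
\Phi(ct+a)=E\{\Phi(t+a/c+\sigma Z)\}.
\end{equation}

\textit{Step 1:} We prove the upper bound. Take an even $k\sim k_n/5$ and let $A=1+\max_{a\in J}|a|$. Let $N_k$ be the spline density of \ref{P7} on $\vartheta\cY$, and put
\[
\chi(t)=A^{-k}e^{t^2/2}N_k^{(k)}(t),\qquad\psi(y)=-\vartheta\chi'(\vartheta y).
\]
Then $|\psi|\leq(Ck)^{k+2}\leq n^{1/8}$. Integration by parts gives, for all $b\in\R$,
\[
S(b):=\int_\cY\psi(y)\Phi(\vartheta y+b)\dd y=\int\chi(t)\varphi(t+b)\dd t=(b/A)^k\varphi(b)\int N_k(t)e^{-tb}\dd t\geq0.
\]
Thus $S\to0$ uniformly on $J$, and $S\geq e^k/C$ on $[eA,eA+1]$.

If $0\leq\vartheta-\theta\leq n^{-1/4}$, then $E\{T_n(\psi)\}\leq o(1)+Cn^{1/8-1/4}\leq1$. If $\vartheta>\theta$, put $c=\theta/\vartheta$. For $a\in J$, the variable $a/c+\sigma Z$ falls in $[eA,eA+1]$ with probability at least $e^{-C/\delta}/C$. By \eqref{eq:gauss}, $E\{T_n(\psi)\}\geq e^{k-C/\delta}/C$. This is at least $2$ when $\vartheta-\theta>C_1/k$, for a large constant $C_1$. Proposition~\ref{prop:scan} applies with $M_n(\vartheta)=n^{1/4}\{T_n(\psi)-1\}$, $s_n=n^{-1/4}$, $\Lambda_n=C$ and $d_n=C_1/k$.

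\textit{Step 2:} We prove the lower bound. Let $k=\lceil2k_n\rceil$ and $\sigma^2=\gamma/k$. Let $G'$ be the point mass at the midpoint $\bar a$ of $J$, and let $G$ be the law of $\bar a/c+\sigma Z_k$, with $Z_k$ from \ref{P8}. For small $\gamma$, $G$ is supported in $J$. Fourier inversion gives $|\Phi^{(2k)}|\leq2^kk!$. By \eqref{eq:gauss} and \ref{P8},
\[
|F_{c\theta^*,G'}-F_{\theta^*,G}|\leq\frac{2^k(k!)^2}{(2k)!}\sigma^{2k}\leq k^{-k}=n^{-1+o(1)}.
\]
Proposition~\ref{prop:lower} applies, and $\theta^*-c\theta^*\asymp\gamma/k$. \qed

\subsection{Proof for Binary Regression (Corollary~\ref{cor:binary})}
Let $f$ be the design density. The statistic $n^{-1}\sum_iD_i\psi(y_i,z_i)/f(y_i,z_i)$ satisfies \eqref{eq:moments}. For the lower bound, use the prior in the proof of Proposition~\ref{prop:lower}. With probability $1-O(n^2/m)$, no slab contains two of the $z_i$. Given such covariates, the $D_i$ are independent Bernoulli variables with means $F_{\theta,G}(y_i,z_i)$. These means are bounded away from zero and one, so the same Kullback--Leibler bound holds. The other proofs are unchanged. \qed

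\section{Proof of Auxiliary Lemmas}\label{sec:lemmas}
Write $p=\Psi'$ and $p_-=p\,I(t<0)$. Since $\Psi$ is positive and increasing, $p_-$ is integrable. Hence
\[
\mathcal L(z)=\int_{-\infty}^0p(t)e^{-zt}\dd t
\]
converges for $\operatorname{Re}z\leq0$. The use of this one-sided transform to locate the spectrum of a mean-periodic function follows \citet{kahane1959}.

\subsection{Annihilators That Identify the Target}
\begin{lemma}\label{lem:ann}
Suppose \ref{A3} holds. Let $I$ be an open interval of length greater than $\ell$, and let $J$ be a compact interval. There is a smooth annihilator $\chi$ supported in $I$ such that $\int t\chi(t)p(t+a)\dd t>0$ for all $a\in J$.
\end{lemma}
\begin{proof}
For compactly supported $\psi$, write $(\psi\star p)(a)=\int\psi(t)p(t+a)\dd t$ and $\hat\psi(z)=\int\psi(t)e^{zt}\dd t$. With $*$ denoting convolution, $(\psi_1*\psi_2)\star p=\psi_1\star(\psi_2\star p)$.

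\textit{Step 1:} We find a real $\zeta$ such that $\hat\psi(\zeta)=0$ for every annihilator $\psi$. Let $\zeta\in[0,\infty]$ be the supremum of the real $z$ at which $\mathcal L(z)$ converges. If $\psi$ is an annihilator, then $\psi\star p_-$ has compact support, and
\[
\hat\psi(z)\mathcal L(z)=\int(\psi\star p_-)(a)e^{-za}\dd a,\qquad\operatorname{Re}z<\zeta.
\]
The right side is entire and of exponential type. If $\zeta=\infty$, then $\mathcal L$ is of exponential type by \ref{P2}. This is impossible, because $\mathcal L(x)\geq e^{xT}\int_{-\infty}^{-T}p$ for all $x,T>0$, and $p>0$. Thus $\zeta<\infty$. If $\hat\psi(\zeta)\neq0$, the display would continue $\mathcal L$ analytically across $\zeta$, contrary to \ref{P1}.

\textit{Step 2:} By mollifying and translating, we find a smooth annihilator $\psi$ supported in a compact subinterval $I'$ of $I$. Define $D\phi=-\phi'-\zeta\phi$. Then
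\[
\widehat{D\phi}(z)=(z-\zeta)\hat\phi(z),\qquad(D\phi)\star p=(\mathrm{d}/\mathrm{d}a-\zeta)(\phi\star p).
\]
If $\phi$ is supported in $I'$ and $\hat\phi(\zeta)=0$, then $\phi=D\phi_1$, where $\phi_1(t)=-e^{-\zeta t}\int_{-\infty}^t\phi(s)e^{\zeta s}\dd s$ is also supported in $I'$. Repeating this, we write $\psi=D^m\psi_0$ with $\hat\psi_0(\zeta)\neq0$. It follows that $(\psi_0\star p)(a)=P(a)e^{\zeta a}$ for a polynomial $P$. By Step 1, $\psi_0$ is not an annihilator, so $P\neq0$.

Let $d$ be the degree of $P$. Then $\psi_1=D^{d+1}\psi_0$ is an annihilator. The transform of $t\psi_1$ is $\hat\psi_1'$, which has a zero of order exactly $d$ at $\zeta$. Put $H=(t\psi_1)\star p$. Expanding $P(t+a)$ in powers of $t$ gives
\begin{equation}\label{eq:exp}
(\psi_0\star H)(a)=\int t\psi_1(t)P(t+a)e^{\zeta(t+a)}\dd t=\kappa e^{\zeta a},\qquad\kappa\neq0.
\end{equation}

\textit{Step 3:} Choose $\varepsilon>0$ with $I'+[-\varepsilon,\varepsilon]\subset I$. Consider the functions $\phi\star H$ with $\phi$ smooth and supported in $(-\varepsilon,\varepsilon)$. Suppose a finite signed measure $\mu$ on $J$ is orthogonal to all of them. Then the real analytic function $t\mapsto\int H(t+a)\mu(\mathrm{d}a)$ vanishes near zero, and hence everywhere. So $\mu$ is also orthogonal to \eqref{eq:exp}. By the Hahn--Banach theorem, $e^{\zeta a}$ is a uniform limit on $J$ of such functions, and one of them satisfies $\phi\star H>0$ on $J$.

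Take $\chi=\phi*\psi_1$. It is supported in $I$, and $\chi\star p=0$. Since $t\chi=(t\phi)*\psi_1+\phi*(t\psi_1)$, we have $(t\chi)\star p=\phi\star H>0$ on $J$.
\end{proof}

\subsection{Characterization of the Probit Link}
\begin{lemma}\label{lem:probit}
Suppose \ref{A3} holds and $tp(t)=P(\mathrm{d}/\mathrm{d}t)p(t)$ on $\R$ for a polynomial $P$. Then $\Psi$ is of probit type.
\end{lemma}
\begin{proof}
As a distribution, $tp_--P(\mathrm{d}/\mathrm{d}t)p_-$ is supported at the origin. Taking transforms shows that $\mathcal L'(z)+P(z)\mathcal L(z)$ is a polynomial for $\operatorname{Re}z<0$. This linear differential equation has entire coefficients, so $\mathcal L$ extends to an entire function. By \ref{P1}, the integral that defines $\mathcal L$ converges for every $z$.

Together with the growth condition in \ref{A3}, this shows that $L(z)=\int_\R p(t)e^{-zt}\dd t$ converges in some right half-plane. There $L'=-PL$, so $L$ is the exponential of a polynomial. For large real $x$, the probability density proportional to $p(t)e^{-xt}$ therefore has a characteristic function of that form. By \ref{P3} it is a normal density. Hence $p$ is itself a multiple of a normal density.
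\end{proof}

\subsection{Extremal Functions for Two Intervals}
\begin{lemma}\label{lem:conformal}
Let $I_0$, $I_1$ and $\omega$ be defined by \eqref{eq:intervals} and \eqref{eq:omega} from a slope $\vartheta$ and an interval $J'$. Let $h$ be the harmonic measure of $I_1$ in the complement of $I_0\cup I_1$ in the Riemann sphere, extended by zero on $I_0$. There is $\rho>1$ such that, for every even $k$, there are functions $U$ and $V$ that are real on the real points of their domains, are bounded by $2\rho^k$, and satisfy the following.
\begin{enumerate}[label=(\alph*)]
\item $U$ is analytic off $I_1$, $|U|\leq2$ on $I_0$, and $\rho^{kh}\leq U\leq2\rho^{kh}$ on $\R\setminus(I_0\cup I_1)$.
\item $V$ is analytic off $I_0$, $|V|\leq2$ on $I_1$, and $V\geq\rho^{k(1-h)}$ on $\R\setminus(I_0\cup I_1)$.
\item For all $b\in\R$, $h(-e^b)\leq C\dist(b,J')^{1/2}$ and $h(-e^b)\leq\omega-e^{-|b|}/C$. For all large $|b|$ of a suitable sign, $h(-e^b)\geq\omega-Ce^{-|b|}$.
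\end{enumerate}
Moreover $0<\omega<1$. The numbers $\rho$ and $\omega$ are locally Lipschitz in $\vartheta$ and the endpoints of $J'$, and the constants are locally uniform in them.
\end{lemma}
\begin{proof}
Let $\kappa=\pi/\int_{I_0}|\Pi|^{-1/2}$ and $\log\rho=\kappa\int_{v_1}^{x_0}\Pi^{-1/2}$. By the Schwarz--Christoffel formula, $x\mapsto\kappa\int_{v_1}^x\Pi^{-1/2}$ maps the upper half-plane conformally onto the rectangle $(0,\log\rho)\times(0,\pi)$. It extends continuously to the boundary, and sends $I_0$ to the left side, $I_1$ to the right side, and the rest of the extended real line to the horizontal sides. Let $w$ be its exponential. Then $|w|=\rho^h$, and $w$ is real on $\R\setminus(I_0\cup I_1)$. Put
\[
U=w^k+w^{-k},\qquad V=(\rho/w)^k+(w/\rho)^k.
\]
On $I_0$ we have $|w|=1$, so $U$ is real there and $|U|\leq2$. Thus $U$ is real on the extended real line outside $I_1$, and Schwarz reflection extends it to the complement of $I_1$. The other bounds in (a) hold because $k$ is even. Part (b) follows in the same way.

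On the negative half-line, $h$ increases as one moves away from $I_0$ in either direction, with $|h'|=\Pi^{-1/2}/\int_{v_1}^{x_0}\Pi^{-1/2}$. This shows that $\omega=\max\{h(0),h(\infty)\}\in(0,1)$ and gives the square-root bound. It also gives $h(0)-h(-e^b)\asymp e^b$ as $b\to-\infty$ and $h(\infty)-h(-e^b)\asymp e^{-b}$ as $b\to\infty$, from which the rest of (c) follows. After an affine change of variable that fixes the limits of integration, each of the integrals above is a smooth function of the endpoints.
\end{proof}

\section{Preliminary}\label{sec:prelim}
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} (Landau; \citealp[Chapter II]{widder1941}) Let $p\geq0$. Suppose $\int_{-\infty}^0p(t)e^{-zt}\dd t$ converges for real $z<\zeta$ and diverges for $z>\zeta$, where $\zeta$ is finite. Then it has no analytic continuation to a neighborhood of $\zeta$.

\item\label{P2} (Lindel\"of; \citealp[Chapter I]{levin1964}) If the quotient of two entire functions of exponential type is entire, it is of exponential type.

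\item\label{P3} \citep{marcinkiewicz1939} If a characteristic function is the exponential of a polynomial, the polynomial has degree at most two.

\item\label{P4} (Cauchy's formula) Let $R$ be bounded and analytic on the complement of a compact real interval $I$ in the Riemann sphere, and real on $\R\setminus I$. Then $R(x)=R(\infty)+\int_I\phi(s)(x-s)^{-1}\dd s$, where $\phi(s)=-\pi^{-1}\operatorname{Im}R(s+i0)$.

\item\label{P5} (Bernstein; \citealp[Chapter 8]{trefethen2013}) For an interval $I$ of length $2l$, let $\mathcal E_\rho$ be the open ellipse with foci at its endpoints and semi-axes that sum to $\rho l$. A function that is analytic and bounded by $B$ on $\mathcal E_\rho$ is within $2B\rho^{-k}/(\rho-1)$ on $I$ of its Chebyshev expansion of degree $k$. For $k\geq1$, the absolute coefficients of a polynomial $P$ of degree $k$ sum to at most $C^k\sup_I|P|$, where $C$ depends on $I$.

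\item\label{P6} (Chebyshev polynomials of the second kind; \citealp[Chapter IV]{szego1975}) For even $k$, the function $\chi_k(\xi)=\sin\{(k+1)\arccos\xi\}$ on $[-1,1]$ is a positive multiple of $(\mathrm{d}/\mathrm{d}\xi)^k(1-\xi^2)^{k+1/2}$. For $\rho>1$,
\[
\int_{-1}^1\frac{\chi_k(\xi)}{(\rho+\rho^{-1})/2+\xi}\dd\xi=\pi\rho^{-k-1}.
\]

\item\label{P7} (Splines) Let $N_k$ be the density of the mean of $k+2$ independent uniform variables on an interval with midpoint $\bar s$. Placing each derivative on a different convolution factor shows that $|N_k^{(j)}|\leq(Ck)^{j+1}$ for $j\leq k+1$. The transform $L_k(x)=\int N_k(s)e^{-sx}\dd s$ converges to $e^{-\bar sx}$ uniformly on compact subsets of $\mathbb C$.

\item\label{P8} (Gauss--Hermite quadrature; \citealp{szego1975}) There is a random variable $Z_k$ with $|Z_k|\leq2\sqrt k$ such that, for standard normal $Z$ and smooth $f$,
\[
|E\{f(Z)\}-E\{f(Z_k)\}|\leq\frac{k!}{(2k)!}\sup|f^{(2k)}|.
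\]
\end{enumerate}

\end{document}
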